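# Curvature Bounds for Optimal Piecewise Linear Interpolations of Nonconvex Bivariate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of triangles needed to interpolate a bivariate $C^2$ function $F$ with accuracy $\varepsilon$. The two main bounds hold for every $\varepsilon>0$, have absolute constants, and require neither convexity nor a bound on the size of the Hessian. On a convex polygon of area $A$, $O(b+\sqrt{AM}/\varepsilon)$ triangles suffice. Here $b$ is the number of pieces needed along the boundary at accuracy proportional to $\varepsilon$, and $M$ is an integrated count of the local optima of linear perturbations of $F$. On a fixed square, $O(1+\sqrt K/\varepsilon)$ triangles suffice, where $K$ is the integral of $(\det\nabla^2F)_++|\nabla F|^2$ over the doubled square. In particular, every $C^2$ saddle function that is 1-Lipschitz on the doubled square needs only $O(1/\varepsilon)$ triangles, like the product $xy$ and like convex Lipschitz functions. Examples attain both bounds up to a constant factor.

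**Keywords** Piecewise linear interpolation · Triangulations · Saddle surfaces · Total curvature · Planar separators

**Mathematics Subject Classification** 41A15 · 41A25 · 52A27 · 53A05 · 90C26

## 1 Introduction

Let $F$ be a function on a convex polygon $D\subset\mathbb R^2$. Each triangulation of $D$ determines a piecewise linear (pwl.) interpolation of $F$. We write $N(F,D,\varepsilon)$ for the least number of triangles that keeps the interpolation error at most $\varepsilon$. This number governs the size of the mixed-integer models in which the interpolation replaces $F$.

For $F(x,y)=xy$ on a box, Bärmann, Burlacu, Hager and Kutzer [3] determined $N$ within a factor that tends to $\sqrt5/2$ as $\varepsilon\to0$. Their bounds hold at every accuracy and depend on the box only through its area. They rest on two properties of $xy$: it is affine along the boundary, and its error on a triangle is attained on an edge. The second property is shared by all *saddle functions*, those with $\det\nabla^2F\le0$. This raises the question whether the rate $1/\varepsilon$ is due to the formula $xy$ or only to the sign of its curvature, and what replaces it when the curvature has both signs.

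**Contribution.** We answer both questions for $C^2$ functions. Below, $C$ and $c$ are positive absolute constants. Theorem 3.10 gives the affinely invariant bound
$$N(F,D,\varepsilon)\le C\Big(b+\frac{\sqrt{A(D)\,M}}{\varepsilon}\Big).$$
Here $A(D)$ is the area, and $b$ is the number of linear pieces needed on $\partial D$ at accuracy $c\varepsilon$. The quantity $M$ is $\int_D(\det\nabla^2F)_+$ plus the integral, over $\xi\in\operatorname{conv}\nabla F(D)$, of the number of non-global local optima of $F(z)-\xi\cdot z$ on $D$.

If $F$ extends beyond the domain, the boundary terms can be removed. For $U=[-1,1]^2$ and $F\in C^2(2U)$, Theorem 3.11 states that
$$N(F,U,\varepsilon)\le C+\frac C\varepsilon\Big(\int_{2U}(\det\nabla^2F)_++|\nabla F|^2\Big)^{1/2}.$$

Three consequences for $C^2$ functions and $\varepsilon\le1$ are the following.

- A 1-Lipschitz function on $U$ whose perturbations with $|\xi|\le1$ have on average $\bar m$ local optima needs $O(\sqrt{\bar m}/\varepsilon)$ triangles.
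- A 1-Lipschitz saddle function on $2U$ needs $O(1/\varepsilon)$ triangles on $U$, however large its second derivatives are.
- Among saddle functions that agree with $xy$ on the boundary of a box, $xy$ itself is the hardest to interpolate, up to a constant factor.

Both theorems are sharp in the worst case. They are existence results: we do not compute the constants or give an efficient algorithm.

**Literature Review.** Optimal triangulations of the plane for quadratic functions are studied in [1, 7, 19]. For general functions on bounded domains, the optimization literature offers heuristics [20] and computational lower bounds [11].

Three kinds of a priori bounds are known. The first is asymptotic: for fixed $F\in C^2$, one has $\limsup_{\varepsilon\to0}\varepsilon N\le C\int|\det\nabla^2F|^{1/2}$, see [2, 17]. The accuracy at which this sets in depends on $F$, and Proposition 3.13 shows that no uniform version holds. The second kind holds for all $\varepsilon$ but uses the whole Hessian. On a square, Birman and Solomyak [4] obtain $N=O(1+\|\nabla^2F\|_{L^p}/\varepsilon)$ for $p>1$. The third kind is closest to our results. By Dudley [10] and Bronshtein and Ivanov [6], convex 1-Lipschitz functions need $O(1/\varepsilon)$ pieces, whereas general 1-Lipschitz functions can need order $\varepsilon^{-2}$. We know of no earlier counterpart for saddle functions. Fu and Scott [12] control the curvature of pwl. approximations rather than their size.

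Our proofs borrow several ideas. Lemmas 3.2 and 3.5 are quantitative versions of the classical fact that a surface without curvature contains straight lines [14]. The shifted grid in Lemma 3.5 is a device known from width estimates [13]. Bounding an extremal configuration by planar separators follows the analysis of local search in [8, 18]. The count of passes in Sect. 3.4 is modeled on the stability of persistence diagrams [9].

**Structure.** Section 2 fixes the notation. In Sects. 3.1 and 3.2, we cut the domain into few quadrilaterals on which the graph of $F$ is nearly a ruled surface. Section 3.3 relates the twisting of these surfaces to saddle points. The main theorems follow in Sect. 3.4, and their consequences and sharpness in Sect. 3.5. Section 4 lists open questions.

## 2 Piecewise Linear Interpolations and Curvature

We write $z=(x,y)$ for points and $A(S)$ for the area of $S$. The absolute constants $C,c>0$ may change from line to line. A function is $C^2$ on a polygon if it is $C^2$ on a neighborhood of it. For $\xi\in\mathbb R^2$, we put $F_\xi(z):=F(z)-\xi\cdot z$.

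**Definition 2.1** A *triangulation* of $D$ is a finite partition into triangles, any two of which meet in a common edge, a common vertex or not at all. It is an *$\varepsilon$-triangulation* if the pwl. function that agrees with $F$ at its vertices differs from $F$ by at most $\varepsilon$. The least size of an $\varepsilon$-triangulation is $N(F,D,\varepsilon)$.

**Definition 2.2** A set is *$\delta$-flat* if $|F-\ell|\le\delta$ on it for some affine function $\ell$. The least number of $\delta$-flat segments into which $\partial D$ can be divided is $b(F,D,\delta)$.

It suffices to find partitions into flat convex pieces, which need not meet edge to edge.

**Lemma 2.3** *If a convex polygon $D$ with $k$ corners is partitioned into $n$ convex $\delta$-flat polygons, then $N(F,D,2\delta)\le6n+2k$.*

**Proof** The corners and sides of the pieces form a plane graph. All its vertices other than the corners of $D$ have degree at least three, so by Euler's formula it has at most $3n+k$ edges. Join an interior point of each piece to all vertices on its boundary. This gives a triangulation with at most two triangles per edge of the graph. On a $\delta$-flat triangle, the interpolation error is at most $2\delta$. □

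**Definition 2.4** The *curvature*, *positive curvature* and *weight* of $S$ are
$$\kappa(S):=\int_S|\det\nabla^2F|,\qquad \kappa_+(S):=\int_S(\det\nabla^2F)_+,\qquad w(S):=\sqrt{A(S)\kappa(S)}.$$

The weight is invariant under affine changes of variables and under adding affine functions to $F$. For $F=xy$ it is the area. For disjoint subsets $S_i$ of $S$, the Cauchy–Schwarz inequality gives
$$\sum_i w(S_i)\le w(S).\tag{1}$$
By the area formula,
$$\kappa(S)=\int_{\mathbb R^2}\#\{\text{critical points of }F_\xi\text{ in }S\}\,d\xi.\tag{2}$$
For almost every $\xi$ these critical points are nondegenerate. The extrema among them account for $\kappa_+$, and the saddle points for $\kappa-\kappa_+$.

## 3 Triangulations for the Interpolation of General Bivariate Functions

We treat the following problem.

**Problem 1** *Bound $N(F,D,\varepsilon)$ for all $\varepsilon>0$ without using the size of $\nabla^2F$.*

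Up to and including Lemma 3.5, we assume $F\in C^\infty(\mathbb R^2)$ and $\eta>0$.

### 3.1 Flat Chords in Regions of Small Weight

The basic estimate transfers information from a curve, however long, to the segment between its ends.

**Lemma 3.1** (Chord inequality) *Let $\sigma$ be the segment from $z_0$ to $z_0+d$. Let $\gamma$ be a piecewise smooth path between its endpoints on which $|\nabla F\cdot d-\alpha|\le\eta$, for some $\alpha\in\mathbb R$. Let $O$ be the set of points around which the closed curve $\sigma\cup\gamma$ has nonzero winding number. Then*
$$\int_0^1|\nabla F(z_0+sd)\cdot d-\alpha|\,ds\le\eta+Cw(O).$$

**Proof** By invariance, assume $\sigma=[0,1]\times\{0\}$ and $\alpha=0$. Using a smooth dyadic partition of unity, write $(|p|-\eta)_+=\sum_{j\in\mathbb Z}G_j(p)$, where $G_j$ is supported in $\{2^{j-1}<|p|-\eta<2^{j+1}\}$ and
$$0\le G_j\le2^{j+1},\qquad|G_j''|\le C2^{-j}.$$
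Put $O_j:=O\cap\{2^{j-1}<|F_x|-\eta<2^{j+1}\}$ and $\phi_j(y):=\int\mathbf 1_O\,G_j(F_x)\,dx$.

The integrand has bounded support. It is smooth for $y\ne0$, because $\partial O\subset\sigma\cup\gamma$ and $G_j(F_x)$ vanishes near $\gamma$. Integration by parts in $x$ gives
$$\phi_j''=\int\mathbf 1_O\big(G_j''(F_x)F_{xy}^2+G_j'(F_x)F_{xyy}\big)dx=-\int\mathbf 1_O\,G_j''(F_x)\det\nabla^2F\,dx.$$
As $\phi_j$ vanishes for large $y$, we get $|\phi_j'|\le C2^{-j}\kappa(O_j)$ for $y>0$. Hence
$$\phi_j(0+)^2=-2\int_0^\infty\phi_j\phi_j'\,dy\le C2^{-j}\kappa(O_j)\cdot2^{j+1}A(O_j)\le Cw(O_j)^2.$$
The same bound holds for $\phi_j(0-)^2$.

The winding number jumps across each point of $\sigma\setminus\gamma$, so $O$ contains a half-disc on at least one side of that point. Fatou's lemma gives $\int_\sigma G_j(F_x)\,dx\le\phi_j(0+)+\phi_j(0-)\le Cw(O_j)$. Finally, $\sum_jw(O_j)\le2w(O)$ by (1), applied to even and odd $j$ separately. □

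A *region* is a bounded connected open set whose boundary consists of finitely many segments. It may have holes. A corner is *reflex* if its interior angle exceeds $\pi$. A region without reflex corners is convex. A *chord* of a region $R$ is a segment with endpoints on $\partial R$ and relative interior in $R$. The *height* of $R$ is the length of its projection to the $y$-axis.

**Lemma 3.2** (Crossing chords) *There is a constant $C_1\ge2$ with the following property. Let $R$ be a region of height $H$ with $w(R)\le\eta$. Let $\sigma$ be a horizontal chord of length $a$, where $aH\le2A(R)$. If a segment $\sigma'=[z_1,z_2]$ in the relative interior of $\sigma$ is not $4C_1\eta$-flat, then a $C_1\eta$-flat chord of $R$ crosses $\sigma'$.*

**Proof** We find a level curve of $F_x$ that crosses $\sigma'$ and pull it taut.

*Step 1: Choice of the level.* Let $\sigma$ lie on $y=0$, and put $\beta:=4C_1\eta$. After replacing $F$ by $-F$ if necessary, $F$ exceeds its secant over $\sigma'$ by more than $\beta$ somewhere. So for all $p$ in an interval of length $\beta/a$, the function $g:=(F-px)|_\sigma$ satisfies
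$$\max_{\sigma'}g>t_0+\beta/2,\qquad t_0:=\max\{g(z_1),g(z_2)\}.$$
Let $V(p)$ be the total variation of $F_y$ along $R\cap\{F_x=p\}$. The coarea formula gives $\int V(p)\,dp=\kappa(R)$. We can therefore choose $p$ in our interval with $V(p)\le2a\kappa(R)/\beta$, so that
$$V(p)H\le4\eta^2/\beta\le\eta.$$
By Sard's theorem, we may also require $p$ to be a regular value of $F_x$ and of its restrictions to $\sigma$ and the sides of $R$, and not to be attained at their endpoints.

Let $\bar R$ be the compact bordered surface obtained by completing $R$ in its path metric. In $\bar R$, the level set consists of finitely many loops and arcs with ends on the boundary. It crosses $\sigma$ transversally, exactly at the critical points of $g$.

Consider a component $\gamma$ with a point $z_\gamma\in\sigma$. Let $V_\gamma$ be its share of $V(p)$, and let $\ell_\gamma$ be the tangent affine function of $F$ at $z_\gamma$. For $z'=(x',y')\in\gamma$, integration by parts along $\gamma$ gives $(F-\ell_\gamma)(z')=\int_{z_\gamma}^{z'}(y'-y)\,dF_y$. So on $\gamma$,
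$$|F-\ell_\gamma|\le V_\gamma H,\qquad(F-\ell_\gamma)_x=0,\qquad|(F-\ell_\gamma)_y|\le V_\gamma.\tag{3}$$

*Step 2: The hull of a level curve.* Let $X$ be the universal cover of $\bar R$. We lift functions, segments and chords to $X$, and identify $\sigma$ with one of its lifts. Every chord separates $X$ into two sides. For a component $\tilde\gamma$ of the preimage of $\gamma$, let $\Gamma$ be the union of all segments in $X$ with both endpoints on $\tilde\gamma$.

Such a segment and the corresponding arc of $\tilde\gamma$ project to a loop that is contractible in $\bar R$. Its set $O$ thus lies in the closure of $R$. Its vector $d$ satisfies $|\nabla(F-\ell_\gamma)\cdot d|\le V_\gamma H\le\eta$ on $\gamma$. Lemma 3.1 and (3) give
$$|F-\ell_\gamma|\le C_1\eta\quad\text{on }\Gamma,\tag{4}$$
where we define $C_1$ as two plus the constant of that lemma.

Now let $z\notin\Gamma$ be an interior point of $X$. Let $S$ be the set of directions of segments from $z$ to $\tilde\gamma$. It is closed, since segments have bounded length, and it is disjoint from $-S$. The circle is connected, so $S\cup-S$ does not cover it. Hence:

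$(*)$ *For a nonempty open set of directions, the chord through $z$ misses $\tilde\gamma$.*

*Step 3: A curve with an odd number of crossings.* By (3), which holds for every choice of $z_\gamma$, the values of $g$ on $\gamma\cap\sigma$ lie in an interval of length $V_\gamma H$. These intervals have total length at most $\eta<\beta/4$. Choose $t\in(t_0+\beta/4,\,t_0+\beta/2)$ outside all of them. Let $P$ be the set of critical points of $g$ in $\sigma'$ with $g>t$. In each interval of $\{g>t\}\cap\sigma'$, the local maxima outnumber the local minima by one. So $P$ contains more maxima than minima.

Let $\tilde\gamma$ pass through a point $z_\gamma\in P$. Then $(F-\ell_\gamma)(z_i)=g(z_i)-g(z_\gamma)<-C_1\eta$, so $z_1,z_2\notin\Gamma$ by (4). By $(*)$, there are non-horizontal chords $\chi_1,\chi_2$ through $z_1,z_2$ that miss $\tilde\gamma$. All crossings of $\tilde\gamma$ with $\sigma$ therefore lie in $\sigma'$, and by the choice of $t$ they lie in $P$.

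Along $\tilde\gamma$, these crossings go alternately up and down, while $\{F_x>p\}$ stays on one side. They thus alternate between maxima and minima of $g$. Consequently some $\tilde\gamma$ meeting $P$ crosses $\sigma$ an odd number of times. We fix this curve.

*Step 4: Pulling taut.* The curve $\tilde\gamma$ is not a loop. Follow it beyond its first and last crossings, until it ends on $\partial X$ or is farther from $\sigma$ than the diameter of $R$. We reach two points on opposite sides of $\sigma$. Let $\pi$ be a shortest path in $X$ between them. It is locally straight in the interior of $X$.

The path $\pi$ never enters the far side of a chord that misses $\tilde\gamma$, because the excursion could be shortened along that chord. By $(*)$, applied with a direction transversal to $\pi$, all points of $\pi$ in the interior of $X$ belong to $\Gamma$. Because of $\chi_1$ and $\chi_2$, the path meets $\sigma$ only in $\sigma'$, and it must meet $\sigma$ at some point $z$.

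The chord through $z$ in the direction of $\pi$ is part of $\pi$, so it is $C_1\eta$-flat by (4). It differs from $\sigma$, since $z_1\notin\Gamma$. Its projection is the required chord. □

**Lemma 3.3** *A region $R$ with $k$ reflex corners and $w(R)\le\eta$ can be divided into convex polygons by at most $4k$ successive cuts, each along an $8C_1\eta$-flat chord of a current piece.*

**Proof** Call a horizontal chord that starts into a reflex corner a *ray*. Each reflex corner has one or two rays. Let $R'$ be a nonconvex current piece, let $\sigma$ be its shortest ray, and let $a$ be the length of $\sigma$.

All rays together would cut $R'$ into convex polygons, each with an entire ray on its boundary. Such a polygon of height $H_i$ has area at least $aH_i/2$. Summing shows that $aH\le2A(R')$, where $H$ is the height of $R'$.

If $\sigma$ is $8C_1\eta$-flat, cut along it. Otherwise let $v$ be its reflex corner. By continuity, there is an interior point $z$ of $\sigma$ such that $[v,z]$ is $8C_1\eta$-flat, while some closed subsegment of $(v,z]$ is not $4C_1\eta$-flat. Lemma 3.2 gives a $C_1\eta$-flat chord crossing $(v,z]$ at a point $z'$. Cut along this chord and then along $[v,z']$.

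Consider the pairs consisting of a reflex corner and a horizontal direction pointing into it. Initially there are at most $2k$. Each step removes at least one and creates none. □

### 3.2 Partitions into Bands

**Definition 3.4** A *$\delta$-band* is a convex quadrilateral with two opposite $\delta$-flat sides $e,e'$ that can be cut into $\delta$-flat pieces by finitely many non-crossing segments from $e$ to $e'$. One of $e,e'$ may be a single point.

Every $\delta$-flat triangle is a $\delta$-band, and all sides of a $\delta$-band are $\delta$-flat. For $F=xy$, an axis-parallel box is a $\delta$-band for every $\delta>0$.

**Lemma 3.5** *There is a constant $C_2\ge8C_1$ such that the following holds with $\delta=C_2\eta$. If a convex polygon $P$ has $w(P)\le\eta$ and its boundary consists of $k$ segments that are $\delta$-flat, then $P$ can be partitioned into at most $Ck$ $\delta$-bands.*

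**Proof** By John's theorem and affine invariance, assume $\operatorname{diam}P\le1$ and $A(P)\ge c$. Then $A(\nabla F(P))\le\kappa(P)<\rho^2$ for some $\rho=C\eta$. So a set of positive measure of translates of the lattice $\rho\mathbb Z^2$ misses $\nabla F(P)$. Take a generic such translate, and draw the horizontal and vertical lines through its points. Their preimage under $\nabla F$ consists of finitely many pairwise disjoint curves. Each is a loop inside $P$ or an arc with ends on $\partial P$.

The arcs cut $P$ into topological discs $\Delta$. A thin inner collar of $\partial\Delta$ is connected and avoids all the curves. Hence $\nabla F(\partial\Delta)$ lies in one closed grid square, with center $\xi$ say. By Lemma 3.1, $F_\xi$ varies by at most $C\eta$ on every segment between two points of $\partial\Delta$. Since $\partial\Delta$ is connected, these segments cover its convex hull. This is the Fenchel–Bunt theorem, and it also follows from the argument for $(*)$. So $\operatorname{conv}\partial\Delta$ is $\delta$-flat if $C_2$ is large enough.

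Replace each arc by the segment with the same ends, and discard segments that lie in $\partial P$. The arcs are disjoint, so the resulting chords do not cross. Each piece they cut out is the convex hull of $\partial\Delta\cap\partial P$ for some $\Delta$, and is therefore $\delta$-flat.

Regard the $k$ boundary segments as half-open, and let the *type* of a chord be the pair of segments containing its ends. The types form an outerplanar graph on $k$ vertices, so there are at most $2k$ of them. Keep only the first and the last chord of each type. The part between two kept chords of the same type is a $\delta$-band. All other parts are $\delta$-flat polygons with $O(k)$ corners in total, and we triangulate them. □

We use the separator theorem of Lipton and Tarjan [16] in the following form. For $r\ge1$, every planar graph with $n$ vertices has a set of at most $Cn/\sqrt r$ vertices whose removal leaves components of size at most $r$.

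**Proposition 3.6** *Let $D$ be a convex polygon, $F\in C^2(D)$ and $\delta>0$. Then $D$ can be partitioned into at most $C\big(b(F,D,\delta/4)+w(D)/\delta\big)$ $\delta$-bands.*

**Proof** First let $F$ be smooth, and put $\eta:=\delta/C_2$ and $b:=b(F,D,\delta)$. A sufficiently fine triangulation consists of $\delta$-bands. Take a partition into $\delta$-bands whose size $n$ is minimal. Call two bands adjacent if they share a segment of positive length. This graph is planar; let $\mathcal S$ be a separator for a parameter $r$.

The sides of the bands in $\mathcal S$ and the $b$ flat segments of $\partial D$ form a plane graph with at most $4|\mathcal S|+b$ vertices. It has $O(|\mathcal S|+b)$ edges, all of them $\delta$-flat. Each bounded face is either a band of $\mathcal S$ or a region composed of at most $r$ bands.

By (1), at most $w(D)/\eta$ of these regions have weight greater than $\eta$. We keep their bands, and those of $\mathcal S$. Any other region, with $k$ boundary edges say, is cut by Lemma 3.3 into convex polygons bounded by $O(k)$ $\delta$-flat segments in total. Lemma 3.5 then divides it into $O(k)$ $\delta$-bands. By minimality,
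$$n\le C(|\mathcal S|+b)+\frac{r\,w(D)}\eta\le\frac{C'n}{\sqrt r}+Cb+\frac{r\,w(D)}\eta .$$
Choosing the constant $r$ with $C'/\sqrt r\le1/2$ gives $n\le C(b+w(D)/\delta)$.

For $F\in C^2(D)$, apply this with $\delta/2$ to a polynomial that is close to $F$ in $C^2(D)$. □

### 3.3 Twisted Bands and Passes

A band may need many triangles, as $xy$ shows. Their number cannot be bounded by the curvature inside the band, because a twisted band can be imitated by a finely pleated surface without curvature. We therefore count twisting globally, by a version of saddle points that is stable under uniform perturbations.

**Definition 3.7** Let $g$ be continuous, $\theta>0$ and $t\in\theta\mathbb Z$. A *$\theta$-pass* of $g$ at level $t$ is a convex polygon $Q$ with points $h,l,h',l'$ in this cyclic order on $\partial Q$ such that:

- $g>t+4\theta$ at $h$ and $h'$, and a polygonal *high path* in $Q$ with $g>t-2\theta$ joins them;
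- $g<t-4\theta$ at $l$ and $l'$, and a polygonal *low path* in $Q$ with $g<t+2\theta$ joins them.

**Proposition 3.8** *Let $D$ be a convex polygon, $F\in C^2(D)$, $\delta>0$ and $\theta:=4\delta$. There is a measurable function $n\colon\mathbb R^2\to\mathbb N_0$ such that every continuous $g$ with $|g-F_\xi|\le\theta/2$ on $D$ has $n(\xi)$ pairwise disjoint $\theta$-passes in $D$, and*
$$N(F,D,150\delta)\le C\,b(F,D,\delta/4)+\frac C\delta\sqrt{A(D)\Big(\kappa(D)+\int n(\xi)\,d\xi\Big)}.\tag{5}$$

**Proof** Take the partition from Proposition 3.6 and consider one band. Interpolating linearly between its consecutive cuts, we sweep it by $\delta$-flat segments from $e$ to $e'$, called *rungs*. Let $\Phi$ agree on $e$ and $e'$ with affine $\delta$-approximations of $F$, and be affine on each rung. Then $|F-\Phi|\le3\delta$.

Group the flat pieces of the band greedily into maximal consecutive *blocks* that are $75\delta$-flat. The union of two consecutive blocks is not $75\delta$-flat. If $e$ or $e'$ is a point, then $\Phi$ is affine and there is only one block.

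Collect the blocks into disjoint runs of six, leaving at most five over. Each run is a quadrilateral $Q$ made of three consecutive parts, none of which is $75\delta$-flat. We construct a set $Z$ of slopes with
$$A(Z)A(Q)\ge\delta^2\tag{6}$$
and the following property.

$(**)$ *Each $\xi\in Z$ is the gradient of an affine function $\ell$ such that $\Phi-\ell$ vanishes on a rung of $Q$, and has alternating signs and absolute value greater than $24\delta$ at the four corners of $Q$.*

Affine changes of variables, subtracting an affine function and changing the sign do not affect this task.

*Case 1: $e$ and $e'$ are not parallel.* We may assume that they lie on the positive $x$- and $y$-axes, with $\Phi=0$ on $e$ and $\Phi=T\ge0$ on $e'$. On the rung from $(s,0)$ to $(0,u)$ we have $\Phi=T(1-x/s)=Ty/u$. Let $(s_j,u_j)$, $j=0,\dots,3$, describe in increasing order the rungs bounding the three parts. On part $j$, compare $\Phi$ with the affine functions $T(1-x/s_j)$ and $Ty/u_j$. As the part is not $75\delta$-flat,
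$$T(1-s_{j-1}/s_j)>72\delta,\qquad T(1-u_{j-1}/u_j)>72\delta\qquad(j=1,2,3).$$
For a rung $(s,u)$ of the middle part and $\alpha\in[T/3,2T/3]$, put $\ell:=\alpha(1-x/s)+(T-\alpha)y/u$. Then $\Phi-\ell$ vanishes on this rung. It equals $\alpha(x/s-1)$ on $e$ and $(T-\alpha)(1-y/u)$ on $e'$. This gives $(**)$.

The gradient $\xi=(-\alpha/s,(T-\alpha)/u)$ determines the rung, because $-\xi_1s+\xi_2u=T$. With dots denoting derivatives along the sweep, the Jacobian of this parametrization has absolute value
$$\frac{\alpha\dot s/s+(T-\alpha)\dot u/u}{su}\ge\frac T3\,\frac{\dot su+s\dot u}{(su)^2}.$$
Therefore
$$A(Z)A(Q)\ge\frac{T^2}9\Big(\frac1{s_1u_1}-\frac1{s_2u_2}\Big)\frac{s_2u_2-s_1u_1}2\ge\frac{T^2}{18}\Big(1-\frac{s_1}{s_2}\Big)^2\ge\delta^2.$$

*Case 2: $e$ and $e'$ are parallel.* We may assume that $\Phi=0$ on $e\subset\{y=0\}$ and $\Phi=Tx$ on $e'\subset\{y=1\}$, with $T\ge0$. On the rung from $(s,0)$ to $(u,1)$ we have $\Phi=T(x-s(1-y))=Tuy$. As before, $T(s_j-s_{j-1})$ and $T(u_j-u_{j-1})$ exceed $72\delta$.

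For $(s,u)$ and $\alpha$ as in Case 1, put $\ell:=\alpha(x-s)+(\alpha s+(T-\alpha)u)y$. Then $\Phi-\ell$ equals $\alpha(s-x)$ on $e$ and $(T-\alpha)(x-u)$ on $e'$, which gives $(**)$. With $d:=s_2-s_1+u_2-u_1$, we have $A(Z)\ge T^2d/9$ and $A(Q)\ge d/2$. This gives (6).

*Passes.* Let $\xi\in Z$ and $|g-F_\xi|\le\theta/2$. For a suitable $t\in\theta\mathbb Z$, the function $g-t$ differs from $\Phi-\ell$ by at most $3\delta+\theta=7\delta$ on $Q$. Join the two positive corners by going along $e$, the rung and $e'$, and join the negative corners in the same way. On these paths $\Phi-\ell\ge0$ and $\Phi-\ell\le0$, respectively. Since $7\delta<2\theta$ and $24\delta-7\delta>4\theta$, the polygon $Q$ is a $\theta$-pass of $g$. All inequalities are strict, so a slightly shrunken copy in the interior of $Q$ is a pass as well.

*Counting.* Let $Q_1,\dots,Q_q$ be the runs of all bands, with slope sets $Z_1,\dots,Z_q$. Put $n(\xi):=\#\{i:\xi\in Z_i\}$. By (6) and the Cauchy–Schwarz inequality,
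$$q\delta\le\sum_i\sqrt{A(Q_i)A(Z_i)}\le\Big(A(D)\int n(\xi)\,d\xi\Big)^{1/2}.$$
The number of blocks is at most $6q$ plus five times the number of bands. Lemma 2.3 now gives (5). □

Let $g$ be continuous on a convex set, with $n$ disjoint $\theta$-passes at the same level $t$. We form a multigraph $G^+$ whose vertices are the components of $\{g>t+3\theta\}$ that contain one of the points $h,h'$. Each pass gives an edge between the components of its $h$ and $h'$. Likewise, $G^-$ is formed from $\{g<t-3\theta\}$ and the points $l,l'$.

Let $r^\pm$ be the largest size of an acyclic edge set of $G^\pm$. Because of the high paths, the vertices of $G^+$ undergo at least $r^+$ mergers when the threshold drops from $t+3\theta$ to $t-2\theta$.

**Lemma 3.9** *We have $r^++r^-\ge n$.*

**Proof** A cycle of $G^+$ yields a closed curve made of high paths and of paths in $\{g>t+3\theta\}$. A cycle of $G^-$ yields a closed curve made of low paths and of paths in $\{g<t-3\theta\}$. These curves can meet only where the high and low path of the same pass meet.

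Each common pass contributes one to their intersection number modulo 2, because its four endpoints alternate on $\partial Q$. Two closed plane curves have even intersection number. So the cycle spaces of $G^+$ and $G^-$ are orthogonal in $\mathbb F_2^n$, and their dimensions satisfy $(n-r^+)+(n-r^-)\le n$. □

### 3.4 The Curvature Bounds

Let $m(\xi)$ be the number of local minimizers and maximizers of $F_\xi$ on $D$, including those on the boundary. Put $\Xi:=\operatorname{conv}\nabla F(D)$ and
$$M:=\kappa_+(D)+\int_\Xi\big(m(\xi)-2\big)\,d\xi.$$

**Theorem 3.10** *For every convex polygon $D$, every $F\in C^2(D)$ and every $\varepsilon>0$,*
$$N(F,D,\varepsilon)\le C\Big(b(F,D,c\varepsilon)+\frac{\sqrt{A(D)\,M}}\varepsilon\Big).$$

**Proof** We first show that, for any $\theta$, the function $F_\xi$ has at most $5(m(\xi)-2)$ disjoint $\theta$-passes. We may assume that $m(\xi)$ is finite. Let $k(s)$ be the number of components of $\{F_\xi>s\}$; each of them contains a local maximizer. Let $\nu_t$ count the local maximizers with value in $(t-2\theta,t+3\theta]$, and let $r_t^\pm$ refer to the given passes at level $t$. Then
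$$k(t-2\theta)\le k(t+3\theta)-r_t^++\nu_t.$$
Sum this over a residue class of $\theta\mathbb Z$ modulo $5\theta$. Since $k=0$ for large $s$ and $k=1$ for very negative $s$, the sum of the $r_t^+$ is at most the number of local maximizers minus one. The same holds for $r_t^-$ and the minimizers. Adding up the five classes and applying Lemma 3.9 proves the claim.

Next, $F_\xi$ has no pass if $\xi\notin\Xi$. Extend $F$ to the plane by McShane's formula
$$F(z):=\min_{z'\in D}\Big(F(z')+\max_{\zeta\in\Xi}\zeta\cdot(z-z')\Big).$$
Choose $d$ with $\max_{\zeta\in\Xi}\zeta\cdot d<\xi\cdot d$. The extended $F_\xi$ decreases at least at a fixed positive rate in direction $d$. All its superlevel and sublevel sets are therefore connected. So $r^\pm=0$, and Lemma 3.9, applied on $\mathbb R^2$, excludes passes.

Together, these two facts show that the function in Proposition 3.8 satisfies $\int n\le5M$.

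Finally, the nondegenerate interior saddle points of $F_\xi$ give disjoint $\theta$-passes for small $\theta$. Indeed, each such point lies on two short segments along which it is a strict minimum and a strict maximum, respectively. So there are at most $5(m(\xi)-2)$ of them, and (2) yields $\kappa(D)\le5M$. Now apply (5) with $\delta=\varepsilon/150$. □

If $F$ oscillates along $\partial D$, then $m(\xi)$ can be large even for a saddle function. The next theorem removes this dependence. Recall that $U=[-1,1]^2$.

**Theorem 3.11** *For every $F\in C^2(2U)$ and every $\varepsilon>0$,*
$$N(F,U,\varepsilon)\le C\Big(1+\frac{\sqrt K}\varepsilon\Big),\qquad K:=\kappa_+(2U)+\int_{2U}|\nabla F|^2.$$

**Proof** Put $\delta:=\varepsilon/300$ and $\theta:=4\delta$. Let $B$ and $B'$ be the discs of radii $1.8$ and $2$ about the origin. By averaging, there is $\rho\in[1,1.2]$ such that $D:=\rho U\subset B$ satisfies $\int_{\partial D}|\nabla F|\le C\sqrt K$. Hence $b(F,D,\delta/4)\le C(1+\sqrt K/\delta)$.

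*Step 1: Negative curvature.* For $v\in H^2(B')$ and smooth $\zeta$ with compact support in the interior of $B'$, two integrations by parts give the weak Hessian identity (see [15])
$$\int\zeta\det\nabla^2v=-\frac12\int\big(\zeta_{yy}v_x^2-2\zeta_{xy}v_xv_y+\zeta_{xx}v_y^2\big).$$
Take $0\le\zeta\le1$ with $\zeta=1$ on $B$, and use $|s|=2s_+-s$. We obtain
$$\int_B|\det\nabla^2v|\le2\int_{B'}(\det\nabla^2v)_++C\int_{B'}|\nabla v|^2.\tag{7}$$
In particular, $\kappa(D)\le CK$. It remains to prove that the function $n$ from Proposition 3.8 satisfies
$$\int n(\xi)\,d\xi\le C(K+\theta^2).\tag{8}$$
Then (5) gives an $\varepsilon/2$-triangulation of $D$ of the required size. Intersecting its triangles with $U$ and applying Lemma 2.3 finishes the proof.

*Step 2: Regularization.* Let $v$ minimize $\int_{B'}|\nabla v|^2$ subject to $v=F$ on $\partial B'$ and $|v-F|\le\theta/4$. We use the standard regularity theory of this double obstacle problem, see [5] and [21, Ch. 4]. It states that $v\in H^2(B')$ and that, almost everywhere, $\Delta v\ge0$ where $v=F+\theta/4$, $\Delta v\le0$ where $v=F-\theta/4$, and $\Delta v=0$ elsewhere.

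Almost everywhere on the contact set, $\nabla^2v=\nabla^2F$. Elsewhere $\det\nabla^2v\le0$, since $v$ is harmonic there. Thus $(\det\nabla^2v)_+\le(\det\nabla^2F)_+$, and (7) gives $\int_B|\det\nabla^2v|\le CK$. Moreover,
$$\frac\theta4\int_{B'}|\Delta v|=\int_{B'}(v-F)\Delta v=\int_{B'}\nabla(F-v)\cdot\nabla v\le\frac K4.$$
Since $|\nabla^2v|^2=(\Delta v)^2-2\det\nabla^2v$, it follows that
$$\int_B\big(|\det\nabla^2v|+\theta|\nabla^2v|\big)\le C(K+\theta^2).\tag{9}$$
By approximation in $H^2$, we replace $v$ by a smooth function that satisfies (9) and $|v-F|\le\theta/2$.

*Step 3: From passes to interior critical points.* Fix a smooth function $\psi$ with $0\le\psi\le1$, $\psi=0$ on $1.2U$ and $\psi=1$ on $\partial B$. On $B$, put
$$g_\lambda(z):=v(z)-\lambda\psi(z)-\xi\cdot z,\qquad|\lambda|\le40\theta.$$
For almost every $\xi$, the critical points of $g_\lambda$ are nondegenerate for almost every $\lambda$. Fix such a $\xi$. The function $g_0$ has $n(\xi)$ disjoint $\theta$-passes in $D$, and they are passes of every $g_\lambda$. Let $n_t$ of them have level $t$.

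By Lemma 3.9, we may assume that these $n_t$ passes satisfy $r^+\ge n_t/2$ for $g_0$. The other case is symmetric, with sublevel sets and $\lambda\le0$. As $\lambda\ge0$ grows, the superlevel sets shrink, so acyclic edge sets of $G^+$ stay acyclic. Thus $r^+\ge n_t/2$ for all $\lambda\ge0$.

For $s\le t+4\theta$, let $k_\lambda(s)$ count the components of $\{g_\lambda>s\}$ that contain one of the $2n_t$ points $h,h'$. This number is nondecreasing in $s$. Define the merger levels
$$s_j(\lambda):=\sup\{s\le t+4\theta:\ k_\lambda(s)\le j\},\qquad j=1,\dots,2n_t.$$
They are nonincreasing and 1-Lipschitz in $\lambda$, because $0\le\psi\le1$. For each $\lambda\ge0$, at least $n_t/2$ of them lie in $I:=[t-2\theta,t+3\theta]$.

Let $Y$ be the null set of critical values of $g_0|_{\partial B}$. The critical values of $g_\lambda|_{\partial B}$ form the set $Y-\lambda$. A Lipschitz function has derivative zero almost everywhere on the preimage of a null set. Hence $s_j'=-1$ almost everywhere on $\{\lambda:s_j(\lambda)+\lambda\in Y\}$. As $s_j$ is monotone, the set of $\lambda$ with $s_j(\lambda)\in I\cap(Y-\lambda)$ has measure at most $5\theta$. On average over $\lambda\in[0,40\theta]$, the number of $j$ with $s_j(\lambda)\in I\setminus(Y-\lambda)$ is therefore at least
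$$\frac{n_t}2-\frac{2n_t\cdot5\theta}{40\theta}=\frac{n_t}4.$$

At a level outside $Y-\lambda$, components can merge only at interior critical points. By Morse theory, each nondegenerate critical point causes at most one merger. So in both cases,
$$\int_{-40\theta}^{40\theta}\#\{\text{critical points of }g_\lambda\text{ with value in }[t-3\theta,t+3\theta]\}\,d\lambda\ge10\theta\,n_t.$$
Sum over $t\in\theta\mathbb Z$, which counts each critical point at most seven times. Then integrate over $\xi$, and apply (2) to $v-\lambda\psi$. With (9), this gives
$$\theta\int n(\xi)\,d\xi\le\int_{-40\theta}^{40\theta}\int_B|\det\nabla^2(v-\lambda\psi)|\,dz\,d\lambda\le C\theta(K+\theta^2).$$
This is (8). □

### 3.5 Consequences and Comparison with Other Bounds

**Corollary 3.12** *Let $F$ be $C^2$ on the domain in question, and let $\varepsilon,L>0$.*

(a) *If $|\nabla F|\le L$ on $U$ and $\bar m$ is the mean of $m(\xi)$ over $|\xi|\le L$, then $N(F,U,\varepsilon)\le C(1+\sqrt{\bar m}\,L/\varepsilon)$.*

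(b) *If $F$ is a saddle function with $|\nabla F|\le L$ on $2U$, then $N(F,U,\varepsilon)\le C(1+L/\varepsilon)$. If these assumptions hold only on $U$, the bound holds with an additional factor $\log(2+L/\varepsilon)$.*

(c) *If $F$ is a saddle function on an axis-parallel box $D$ and $F=xy$ on $\partial D$, then $N(F,D,\varepsilon)\le C(1+A(D)/\varepsilon)$.*

(d) *If $F$ has compact support in the interior of a convex $k$-gon $D$, then $N(F,D,\varepsilon)\le C\big(k+\sqrt{A(D)\kappa_+(D)}/\varepsilon\big)$.*

**Proof** (a) We have $b(F,U,c\varepsilon)\le C(1+L/\varepsilon)$ and $\bar m\ge2$. By (2), $\kappa_+(U)\le\int_\Xi m$, so $M\le2\pi L^2\bar m$. Apply Theorem 3.10.

(b) The first claim is Theorem 3.11. For the second, we may assume $\varepsilon<L$. Take a Whitney decomposition of $U$ into dyadic squares whose doubles lie in $U$, and stop it at side length about $\varepsilon/L$. The remaining frame consists of $O(L/\varepsilon)$ squares that are $\varepsilon/2$-flat. There are $O(2^j)$ Whitney squares of side $2^{-j}$. By the rescaled first claim, each splits into $O(1+2^{-j}L/\varepsilon)$ triangles that are $\varepsilon/2$-flat. Sum over the $O(\log(2+L/\varepsilon))$ scales and apply Lemma 2.3.

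(c) By scaling, assume $D=[0,1]^2$. Then $b=4$ and $\kappa_+=0$. For almost every $\xi$, all local optima of $F_\xi$ are corners. If $\xi\notin[0,1]^2$, then $F_\xi$ is strictly monotone in the same direction along two opposite sides, so only two corners are local optima. Hence $M\le2$.

(d) Here $b=k$, and for almost every $\xi$ exactly two local optima lie on $\partial D$. Hence $M\le2\kappa_+(D)$. □

For convex $F$ on $U$, we have $m(\xi)\le5$ almost everywhere, so (a) contains the rate of Dudley, Bronshtein and Ivanov. By the lower bound $N(xy,D,\varepsilon)\ge A(D)/(2\sqrt5\,\varepsilon)$ of [3, 19], part (c) shows that $xy$ is extremal in its class up to a constant factor.

For a comparison with bounds that use the whole Hessian, take $F=k^{-1}e^y\sin(kx)$ with $k\ge1$. Its gradient is bounded on $2U$ independently of $k$, and $\det\nabla^2F=-e^{2y}$. The bound of [4] is $O(k/\varepsilon)$, whereas (b) gives $O(1/\varepsilon)$ uniformly in $k$.

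**Proposition 3.13** (Sharpness)

(a) *For every integer $k\ge1$, there is a smooth $F$ supported inside $U$ with $|\nabla F|\le C$ and $M,K\le Ck^2$, such that $N(F,U,\varepsilon)\ge ck/\varepsilon$ for all $\varepsilon\le c/k$.*

(b) *Let $0<s<1$. Theorem 3.11 and Corollary 3.12(d) become false if $\kappa_+$ is replaced by $\big(\int|\det\nabla^2F|^s\big)^{1/s}$.*

**Proof** Place $k^2$ disjoint open discs of radius $1/k$ in $U$, with centers $z_i$.

(a) Let $\varphi$ be smooth, supported inside the unit disc, and equal to $|z|^2$ for $|z|\le1/2$. Put $F(z):=k^{-1}\sum_i\varphi(k(z-z_i))$. Then $|\nabla F|\le C$ and $\kappa(U)\le Ck^2$. This bounds $K$, and it bounds $M$ as in Corollary 3.12(d).

Within distance $1/(2k)$ of $z_i$, we have $F=k|z-z_i|^2$, so $\varepsilon$-flat segments there have length at most $\sqrt{8\varepsilon/k}$. For $\varepsilon\le c/k$, an $\varepsilon$-flat triangle that comes within distance $1/(4k)$ of some $z_i$ thus has area at most $C\varepsilon/k$. Such triangles must cover a total area of $\pi/16$.

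(b) Let $\varphi_\rho$ be the mollification at scale $\rho$ of the pyramid $(1-2|x|-2|y|)_+$. Its Hessian determinant is $O(\rho^{-2})$, and it vanishes outside $O(\rho)$-neighborhoods of the five vertices. For $F(z):=\sum_i\varphi_\rho(k(z-z_i))$, we therefore have $\int|\nabla F|^2\le Ck^2$, and $\int|\det\nabla^2F|^s\to0$ as $\rho\to0$. The modified bounds would give $N(F,U,1/4)=O(k)$.

For small $\rho$, however, an interpolation with error at most $1/4$ exceeds $1/2$ at each $z_i$ and is at most $1/4$ on the boundary of each disc. It thus has a vertex in each disc, so $N(F,U,1/4)\ge k^2/3$. □

## 4 Conclusion

For $C^2$ functions of two variables, the size of an optimal triangulation is controlled at every accuracy by area and curvature, together with either boundary terms or the Dirichlet energy on a larger square. In particular, the rate $1/\varepsilon$ found for $xy$ in [3] holds, away from the boundary, uniformly for all 1-Lipschitz $C^2$ saddle functions. Positive curvature raises the count by the square root of its total mass, and this dependence cannot be improved.

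Three questions remain open. First, our proof starts from a partition of minimal size and uses a separator, so it gives neither practical constants nor an efficient algorithm. Second, we do not know the exact order for saddle functions that are only assumed to be Lipschitz on the box itself; Corollary 3.12(b) leaves a logarithmic gap there. Third, the arguments are planar throughout, and the corresponding bounds for three or more variables are unknown to us.
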